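\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\kl}{kl}

\title[Convex classifiers under Tverberg-type separation]{The accuracy of convex classifiers under Tverberg-type separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52A35, 52C35, 62R07}
\keywords{Support vector machine, Tverberg's theorem, convex partition}

\begin{document}

\begin{abstract}
Sober\'on's multi-class support vector machines split space into $k$ convex regions, assuming only that the convex hulls of the $k$ classes have no common point. We find the exact accuracy that convex regions can guarantee under this hypothesis, in every dimension. It is barely better than guessing. We then assume that no $r$ of the hulls have a common point. In unrestricted dimension, the guaranteed advantage over guessing vanishes if and only if $r/\ln k\to\infty$. For $r\le\ln k$, the best guaranteed accuracy is $k^{-1}\min\{(\ln k/r)^2,\ln k\}$, up to a factor polylogarithmic in $r$.
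\end{abstract}

\maketitle

\section{Introduction}

Many methods for classifying $k$ nonempty finite sets $A_1,\dots,A_k\subset\rr^d$ produce a \emph{convex subdivision}: a partition of $\rr^d$ into convex sets $M_1,\dots,M_k$, some possibly empty. Every rule that takes the largest of $k$ affine functions does so, including the support vector machine (SVM) of Crammer and Singer \cite{CS}. So does every tree of hyperplane tests that uses each label at most once. The \emph{score} of a subdivision is
\[
\sum_{i=1}^k\frac{|A_i\cap M_i|}{|A_i|}.
\]
For classes of equal size, this is $k$ times the accuracy. Guessing has score $1$, and a perfect classifier has score $k$.

Using Sarkaria's proof of Tverberg's theorem \cite{Sar}, Sober\'on \cite{Sob} introduced two multi-class SVMs, (TSVM) and (simple TSVM), which need only $\bigcap_i\conv A_i=\emptyset$. He turns their output into a convex subdivision and notes that some errors are unavoidable, but he does not bound their number. The following definition interpolates between his hypothesis and pairwise separability.

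\begin{definition}
Let $2\le r\le k$. The classes $A_1,\dots,A_k$ are \emph{$r$-separable} if no $r$ of their convex hulls have a common point. Let $S(k,r)$ be the infimum, over all dimensions and all $r$-separable families of $k$ classes, of the largest score of a convex subdivision.
\end{definition}

Our goal is to determine $S(k,r)$, and with it how far any change to the training procedure could improve these models. We write $L=\ln k$ and $t=L/r$ throughout, and $c,C$ denote positive absolute constants. Our main result (Theorems \ref{thm:hidden}, \ref{thm:linear} and \ref{thm:quadratic}) is that for all $k\ge r\ge2$,
\[
c\left(1+t+\frac{\min\{t^2,L\}}{\ln^{12}(2r)}\right)\le S(k,r)\le C\left(1+\min\{t^2,L\}\right).
\]
For small $t$ we prove sharper estimates, listed in Table \ref{tab}. They locate a threshold at $r\asymp\ln k$: we have $S(k,r)\to1$ if and only if $t\to0$, and $S(k,r)\to\infty$ if and only if $t\to\infty$.

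\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
Range & $S(k,r)$\\ \hline
$k=r$ & $1+1/(r-1)$\\ \hline
$\ln r\ll\ln k\ll r$ & $1+(1+o(1))\ln k/r$\\ \hline
$r\le\ln k\le r^2$ & $(\ln k/r)^2$\\ \hline
$r^2\le\ln k$ & $\ln k$\\ \hline
\end{tabular}
\medskip
\caption{The last two rows hold up to a factor polylogarithmic in $r$ and independent of $k$.}
\label{tab}
\end{table}

The obstacle is the convexity of the regions. Choosing at random among the hulls that contain a point has accuracy at least $1/(r-1)$. For $r\approx\ln^2k$ this is about $1/\ln^2k$, while every convex subdivision may have accuracy at most $(1+o(1))/k$.

For $r=k$, the setting of \cite{Sob}, we also find the answer in each dimension: it is $1+1/\min\{k-1,d\}$. For other $r$ our examples lie in dimension $(r-1)\binom kr$. We do not determine the dependence on $d$ in that case, nor the correct power of $\ln r$.

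The closest earlier work we know concerns $r=2$. Daniely, Sabato and Shalev-Shwartz \cite[Theorem 3.7]{DSS} showed that all-versus-all classifiers can have strictly smaller error than every Crammer--Singer classifier. Separating many disjoint convex sets in the plane by lines was studied by Tverberg \cite{Tve} and by Pach and Tardos \cite{PT}, among others. We know of no earlier bounds on $S(k,r)$ for $r\ge3$. All the subdivisions we construct are trees of hyperplane tests, so by \cite[Theorem 3.5]{DSS} our estimates also hold for the best Crammer--Singer classifier.

Section \ref{sec:reject} extracts from \cite{Sob} the tests that we use. Section \ref{sec:tools} reduces upper bounds to a problem about boxes, and Section \ref{sec:hard} constructs the examples. The lower bounds are proved in Sections \ref{sec:trees} and \ref{sec:learn}.

\section{Rejection of labels}\label{sec:reject}

Suppose $T\subset[k]$ has $r$ elements and $\bigcap_{j\in T}\conv A_j=\emptyset$. Let $v_j$, $j\in T$, be the vertices of a regular simplex centered at the origin. By \cite[Section 3]{Sob}, some linear functional $\varphi$ is positive on all the points $(x,1)\otimes v_j$ with $j\in T$ and $x\in A_j$. The affine functions $f^T_j(x)=\varphi((x,1)\otimes v_j)$ then sum to zero, and $f_j^T>0$ on $A_j$. We fix such functions for every such $T$.

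\begin{definition}
A \emph{test} is a set $W$ of $r-1$ labels. It \emph{rejects} $j$ at $x\in\rr^d$ if $j\notin W$ and $f_j^{W\cup\{j\}}(x)\le0$.
\end{definition}

Whether $W$ rejects $j$ is decided by one hyperplane. No test rejects $i$ at a point of $A_i$. At every point, each $T$ as above has a member that is rejected by the other members.

\begin{lemma}\label{lem:list}
If some $r$ of the hulls have no common point, then some convex subdivision has score at least $r/(r-1)$.
\end{lemma}

\begin{proof}
Let $T$ index these hulls, and order $T$ at random. Give $x$ the first label $j$ with $f^T_j(x)>0$, or the last label if there is none. The regions are convex. At most $r-1$ of the functions are positive at any point. Hence a point of $A_i$, $i\in T$, gets label $i$ with probability at least $1/(r-1)$.
\end{proof}

The subdivision of \cite[Section 5]{Sob} has no such guarantee, even on easy data.

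\begin{example}
Let $v_1,v_2,v_3\in\rr^2$ be unit vectors with sum zero, and let $v_i^\perp$ be $v_i$ rotated counterclockwise by a right angle. Let $A_i$ consist of $v_i$ and $n-1$ points $v_i+sv_i^\perp$ with $2\le s\le3$. The function $\langle x,v_i+v_i^\perp\rangle$ is at least $1$ on $A_i$ and less than $1/2$ on the other classes. Thus one-versus-all makes no errors.

Every lifted point $(x,1)\otimes v_i$ is a $3\times2$ matrix whose top square block has trace $1$. The point of this hyperplane nearest the origin is the barycenter of the three points $(v_i,1)\otimes v_i$, and its last row is zero. So both (TSVM) and (simple TSVM) return the half-planes $\langle x,v_i\rangle\ge1$. Their region for label $i$ is the cone over $\{v_i+sv_i^\perp:|s|\le\sqrt3\}$, and the score is $3/n$.
\end{example}

For a fixed $x$ and $Z\subset[k]$, let $q_j(Z)$ be the fraction of the $(r-1)$-subsets of $Z\setminus\{j\}$ that reject $j$ at $x$. It is $0$ if there are no such subsets.

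\begin{lemma}\label{lem:random}
Suppose the classes are $r$-separable, $x\in A_i$ and $0<\eta\le1$. Choose $j\ne i$ uniformly, and then $N$ independent uniform tests in $[k]\setminus\{j\}$. The probability that none of them rejects $j$ at $x$ is at most
\[
r/k+(r\eta)^{1/(r-1)}+e^{-\eta N}.
\]
\end{lemma}

\begin{proof}
Suppose that $b$ labels $j$ have $q_j([k])<\eta$. One of them is $i$. Every $r$-set of these labels has a rejected member, so $\binom br\le b\eta\binom{k-1}{r-1}$. If $b\ge r$, this gives
\[
\left(\frac{b-r+1}{k-1}\right)^{r-1}\le\binom{b-1}{r-1}\Big/\binom{k-1}{r-1}\le r\eta .
\]
In all cases $(b-1)/(k-1)\le r/k+(r\eta)^{1/(r-1)}$. Every other label survives the $N$ tests with probability at most $e^{-\eta N}$.
\end{proof}

\section{Linear-algebraic tools}\label{sec:tools}

Let $\cT$ be a nonempty family of $r$-subsets of $[k]$, and let $Y=\prod_{T\in\cT}T$. We think of $y\in Y$ as naming one rejected label $y_T$ in each $T$. A \emph{box} is a set $B=\prod_TB(T)$ with $B(T)\subset T$. A nonempty box \emph{restricts} $T$ if $B(T)\ne T$. Probability measures $\mu_1,\dots,\mu_k$ on $Y$ are \emph{admissible} if they take rational values and $\mu_i(y_T=i)=0$ for all $i$ and $T$.

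The next lemma uses widely separated scales, as do the stretched grids of Bukh, Matou\v sek and Nivasch \cite{BMN}, so that each hyperplane sees only one coordinate of $y$.

\begin{lemma}\label{lem:boxes}
Let $\mu_1,\dots,\mu_k$ be admissible, and suppose that $\sum_i\mu_i(B_i)\le s$ for every partition of $Y$ into possibly empty boxes $B_1,\dots,B_k$. For every $\xi>0$ there are pairwise disjoint sets $A_1,\dots,A_k\subset\rr^{(r-1)|\cT|}$ of equal finite size such that
\begin{itemize}
\item $\bigcap_{i\in T}\conv A_i=\emptyset$ for all $T\in\cT$, and
\item every convex subdivision has score at most $s+\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in $\bigoplus_TV_T$, where $V_T\subset\rr^T$ consists of the vectors with coordinate sum zero. Let $N$ be large. For $l\in T$, the vectors of $V_T$ that are positive in every coordinate other than $l$ form a nonempty open cone. Choose in it a set $G_{T,l}$ of $N$ vectors of norm at most $1$, any $r-1$ of them linearly independent. By compactness there is $\theta\in(0,1]$ such that every linear functional $a$ on $V_T$ satisfies $|a(g)|\ge\theta\|a\|$ for all but at most $r-2$ vectors $g\in G_{T,l}$. Fix $\Gamma>2|\cT|/\theta$.

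Let $\omega$ consist of independent uniform choices $n_T\in[N]$ and $g_{T,l}\in G_{T,l}$, and put
\[
x(y,\omega)=\left(\Gamma^{2n_T}g_{T,y_T}\right)_{T\in\cT}.
\]
Let $D$ be a common denominator of the numbers $\mu_i(y)$. For each $(y,\omega)$, put into $A_i$ exactly $D\mu_i(y)$ points $\lambda x(y,\omega)$ with $\lambda\in[1,2]$, choosing the factors so that all points are distinct. For $i\in T$, coordinate $i$ of $V_T$ is positive on $A_i$. These $r$ coordinates sum to zero, which proves the first property.

Consider a nonconstant affine function $f=a_0+\sum_Ta_T$, with $a_T$ linear on $V_T$. Call $\omega$ \emph{good} for $f$ if
\begin{itemize}
\item $|a_T(g_{T,l})|\ge\theta\|a_T\|$ for all $T$ and $l$, and
\item any two nonzero numbers in the list $|a_0|$, $(\Gamma^{2n_T}\|a_T\|)_T$ differ by a factor of at least $\Gamma$.
\end{itemize}
This fails with probability at most $(r^2|\cT|+(|\cT|+1)^2)/N$, whatever $f$ is. If $\omega$ is good, the term of $f(\lambda x(y,\omega))$ that corresponds to the largest number in the list outweighs all the others together. So the sign of $f(\lambda x(y,\omega))$ is nonzero, is independent of $\lambda\in[1,2]$, and depends on at most one coordinate of $y$.

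Now take a convex subdivision. For each pair of nonempty regions choose a nonconstant affine function $f_{ij}=-f_{ji}$ that is nonnegative on $M_i$ and nonpositive on $M_j$. A point where none of these functions vanishes lies in a nonempty $M_i$ exactly when $f_{ij}>0$ there for all $j$. Therefore, if $\omega$ is good for every $f_{ij}$, the sets $\{y:\lambda x(y,\omega)\in M_i\}$ are boxes that partition $Y$ and do not depend on $\lambda$. Averaging over $\omega$ bounds the score by $s+k\,\PP(\omega\text{ is not good for some }f_{ij})$. This is at most $s+\xi$ for large $N$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $k\ge2$ and $d\ge1$. Over all families in $\rr^d$ with $\bigcap_{i=1}^k\conv A_i=\emptyset$, the infimum of the largest score of a convex subdivision is $1+1/\min\{k-1,d\}$.
\end{theorem}

\begin{proof}
Let $r=\min\{k,d+1\}$. Helly's theorem and Lemma \ref{lem:list} give the lower bound. For the upper bound take $\cT=\{[r]\}$, and let $\mu_i$ be uniform on $[r]\setminus\{i\}$. Every partition of $Y=[r]$ has $\sum_i\mu_i(B_i)\le r/(r-1)$. Lemma \ref{lem:boxes} gives the required sets in $\rr^{r-1}\subset\rr^d$.
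\end{proof}

We also need the following version of Tarsi's lemma \cite{AL}, for which the usual proof works.

\begin{lemma}\label{lem:tarsi}
In a partition of $Y$ into $m$ nonempty boxes, at most $m-1$ coordinates are restricted by some box.
\end{lemma}

\begin{proof}
For a subfamily $\mathcal B$, let $N(\mathcal B)$ be the set of coordinates restricted by its members. If the lemma fails, then $|\mathcal B|-|N(\mathcal B)|$ is no larger for the whole family than for the empty one. So it is maximized by a proper subfamily $\mathcal B$. By maximality and Hall's theorem, each remaining box can be matched to its own coordinate outside $N(\mathcal B)$ that it restricts. Take a point not covered by $\mathcal B$, and change each matched coordinate so as to leave the corresponding box. The new point lies in no box, a contradiction.
\end{proof}

\section{Construction of hard families}\label{sec:hard}

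In this section $\cT$ consists of all $r$-subsets of $[k]$, so Lemma \ref{lem:boxes} yields $r$-separable families. In the first example, each $r$-set rejects its lowest member in a hidden ranking.

\begin{theorem}\label{thm:order}
$S(k,r)\le(e(r+1)k)^{1/r}$.
\end{theorem}

\begin{proof}
Let $u$ be uniform in $[0,1)^k$, and let $y_T(u)$ be the $l\in T$ with the smallest $u_l$. Let $u^i$ be $u$ with $u_i$ replaced by $1$, and let $\mu_i$ be the law of $y(u^i)$. These measures are admissible.

Fix a partition into boxes and put $a_i=\mu_i(B_i)$ and $\nu_i=\PP(y(u)\in B_i)$. Let $\cT_i$ consist of the sets $T\ni i$ restricted by some box, and let $N_i=|\cT_i|+1$. By Lemma \ref{lem:tarsi}, $\sum_iN_i\le(r+1)k$. Define
\[
g_i=1-\max_{T\in\cT_i}\ \min_{l\in T\setminus\{i\}}u_l,
\]
where an empty maximum is $0$. Then $\PP(g_i<s)\le N_is^{r-1}$ for all $s\ge0$.

If $u_i>1-g_i$, then $y(u)$ and $y(u^i)$ agree in every restricted coordinate. Since $u_i$ is independent of $g_i$ and $u^i$,
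\[
\nu_i\ge\EE\left[g_i\mathbf 1_{y(u^i)\in B_i}\right]\ge\int_0^\infty(a_i-N_is^{r-1})_+\,ds=\frac{r-1}{r}\,a_i\left(\frac{a_i}{N_i}\right)^{1/(r-1)}.
\]
Thus $a_i^r\le e\,\nu_i^{r-1}N_i$. As $\sum_i\nu_i=1$, H\"older's inequality gives $\sum_ia_i\le(e\sum_iN_i)^{1/r}$.
\end{proof}

This bound is exponential in $t$. To do better we hide a set of protected labels, and add noise that makes the set hard to find. A \emph{$p$-random} subset contains each element independently with probability $p$. Step 2 below adapts the idea of adding a random set and then recovering the original one, used by Alweiss, Lovett, Wu and Zhang \cite{ALWZ} and by Park and Pham \cite{PP}.

\begin{theorem}\label{thm:hidden}
$S(k,r)\le C(1+\min\{t^2,L\})$.
\end{theorem}

\begin{proof}
Let $\eps,\delta\in(0,1]$ be rational, and let $U\subset[k]$ be $\eps$-random. Independently, give each $T$ a uniformly random order and declare it \emph{noisy} with probability $\delta$. If $T$ is noisy or $T\subset U$, let $y_T=y_T(U)$ be the first element of $T$. Otherwise let it be the first element of $T\setminus U$.

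Given $U$, the coordinates are independent. Their laws $\nu_T$ satisfy
\[
\nu_T(l)\ge\delta/r\quad(l\in T),\qquad \nu_T(l)\le1/2\quad(l\in U),\qquad \nu_T(U)\le\delta\quad(T\not\subset U).
\]
Whenever $y_T\in U$, draw $z_T$ from $\nu_T$ conditioned to differ from $y_T$, independently for each $T$. For $i\in U$, obtain $y^i$ from $y$ by replacing every coordinate $y_T=i$ with $z_T$. Let $\mu_i$ be the law of $y^i$ given $i\in U$. These measures are admissible.

\emph{Step 1: counting correct labels.} Fix a partition into boxes, and let $B$ be the box containing $y$. Put
\[
p_T=\nu_T(B(T)),\qquad h=\sum_T\ln(1/p_T).
\]
Then $e^{-h}$ is the probability of $B$ given $U$. There are at most $k$ boxes, so $\EE h\le L$ and $\PP(h>s)\le ke^{-s}$.

If $y^i\in B_i\neq B$, then some $T$ has $y_T=i$ and $z_T\notin B(T)$. Hence
\begin{equation}\label{eq:count}
\eps\sum_i\mu_i(B_i)\le1+\EE\,\#\{T:y_T\in U,\ z_T\notin B(T)\}.
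\end{equation}
Given $U$ and $B$, the set $T$ is counted with probability at most
\begin{equation}\label{eq:one}
2(1-p_T)\min\{1,\nu_T(U)/p_T\}\le2\ln(1/p_T).
\end{equation}
With $\eps=1$ this proves $S(k,r)\le1+2L$. Together with Theorem \ref{thm:order}, this settles the cases $t\le1$, $t\ge r$, and $r$ bounded.

So assume that $1\le t\le r$ and $r$ is large. Set
\[
\delta=2^{-r},\qquad\sigma=\frac1{24t},\qquad\frac{\sigma}{2000}\le\eps\le\frac{\sigma}{1000}.
\]
If $T\not\subset U$, the left side of \eqref{eq:one} is at most $4\ln(1/p_T)/\ln(1/\delta)$, as one checks separately for $p_T\le\sqrt\delta$ and $p_T>\sqrt\delta$. Call $T$ \emph{rich} if $|T\cap U|\ge r/2$. Let $\mathcal E$ be the event that $h\le2L$ and $B$ restricts a rich set. Since $\EE[h\mathbf 1_{h>2L}]\le(2L+1)/k\le2$, inequality \eqref{eq:count} gives
\[
\eps\sum_i\mu_i(B_i)\le5+6t+4L\,\PP(\mathcal E).
\]
We have $L\le r^2$ and $1/\eps=O(t)$. It therefore suffices to prove $\PP(\mathcal E)=O(e^{-r/2})$.

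\emph{Step 2: boxes rarely restrict rich sets.} Let $J\subset[k]$ be an independent $\sigma$-random set. Let $y'=y(U\cup J)$, with the same orders and noise, and let $B'$ be the box containing $y'$. Let $\mathcal F$ be the event that $B'$ restricts a rich set, where richness still refers to $U$. We estimate $\PP(\mathcal F)$ in two ways.

Put $R=2^{r+1}rL$. Whatever the protected set is, a box that restricts more than $R$ coordinates has probability less than $(1-\delta/r)^R\le e^{-2L}$. So $B'$ is such a box with probability at most $1/k\le e^{-r}$. Now condition on $U\cup J$, the orders and the noise. This determines $B'$, and the elements of $U\cup J$ belong to $U$ independently, each with probability at most $\eps/\sigma$. Hence
\begin{equation}\label{eq:F}
\PP(\mathcal F)\le e^{-r}+R\,2^r1000^{-r/2}\le2e^{-r}.
\end{equation}

Next condition instead on values of $U$ and $B$ for which $\mathcal E$ holds. Let $\mathcal O$ be the family of sets that $B$ restricts and that are not rich. Since $h\le2L$, we have $|\mathcal O|\le R$. We claim that $\mathcal F$ holds if $y'_T\in B(T)$ for every $T\in\mathcal O$. This is clear if $B'=B$. Otherwise $B(T)\cap B'(T)=\emptyset$ for some $T$. Both boxes restrict this $T$, and $y'_T\notin B(T)$, so $T$ is rich. This proves the claim.

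A noisy $T$ has $y'_T=y_T$. For $T\in\mathcal O$ that is not noisy, let $Q_T$ be the longest initial segment of $T\setminus U$ contained in $B(T)$. It is nonempty, and $y'_T\in B(T)$ whenever $Q_T\not\subset J$. These last events are decreasing in $J$. By Harris's inequality, given the orders and the noise they all hold with probability at least
\[
\prod_T\left(1-\sigma^{|Q_T|}\right)\ge\exp\Big(-2\sum_T\sigma^{|Q_T|}\Big).
\]

For such a $T$, let $w=|T\setminus U|>r/2$, and suppose that $b$ of these $w$ labels lie outside $B(T)$. The conditioning says only that the first of them lies in $B(T)$. So for $1\le g<w$,
\[
\PP(|Q_T|=g)\le\frac b{w-1}\le2(1-p_T),
\]
where we used $1-p_T\ge(1-\delta)b/w$. Therefore $\EE\sigma^{|Q_T|}\le\sigma^{r/2}+3\sigma\ln(1/p_T)$. Summing over $T$ gives at most $R\sigma^{r/2}+6\sigma L\le1+r/4$. By Jensen's inequality, $\PP(\mathcal F\mid\mathcal E)\ge e^{-2-r/2}$. With \eqref{eq:F}, this gives $\PP(\mathcal E)\le2e^{2-r/2}$.
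\end{proof}

\section{Subdivisions from trees of tests}\label{sec:trees}

From now on the classes are $r$-separable. Our classifiers hold a candidate label and replace it when a test rejects it. Once the true label is the candidate, it is never replaced.

\begin{theorem}\label{thm:star}
$S(k,r)\ge2-(r^2/k)^{1/(r-1)}-r/k-e^{1-r}$. Consequently, if $\ln r=o(L)$ and $L=o(r)$, then $S(k,r)=1+(1+o(1))t$.
\end{theorem}

\begin{proof}
Order the labels at random as $j_0,\dots,j_{k-1}$, and choose independent uniform tests $W_1,\dots,W_{k-1}$ avoiding $j_0$. Give $x$ the label $j_s$ if $W_s$ is the first test that rejects $j_0$, and the label $j_0$ if none does. The regions are convex. A point of $A_i$ gets label $i$ with probability $(1+P)/k$, where $P$ is the probability that $j_0$ is rejected given $j_0\ne i$. Apply Lemma \ref{lem:random} with $\eta=r/k$. The asymptotic formula follows by comparison with Theorem \ref{thm:order}.
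\end{proof}

For larger $k$ we change the candidate many times. We may also first cut space into cells and prepare good tests for each cell.

\begin{lemma}\label{lem:tree}
Let $t\ge1$, $\lambda\ge1$ and $0<\eps\le1$. Suppose there is a random partition of $\rr^d$ into at most $\sqrt k$ convex cells, each with a list of at most $e^\lambda$ tests. Suppose that for every $x$, the expected fraction of labels not rejected at $x$ by the list of its cell is at most $\eps$. Then some convex subdivision has score at least $cL/g$, where $g=\lambda+\eps r\ln(3/\eps)$.
\end{lemma}

\begin{proof}
Consider the rooted tree whose nodes are the sequences $(\tau_1,\dots,\tau_s)$ of positive integers, $s\ge0$, with $\prod_a4\tau_a^2\le\sqrt k/2$. The sum of $\prod_a(4\tau_a^2)^{-1}$ over all finite sequences is $\sum_s(\pi^2/24)^s<2$, so there are at most $\sqrt k$ nodes. Give each cell its own copy of this tree, and assign distinct labels to all the nodes uniformly at random.

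A node $v$ with label $j$ uses the tests on its cell's list, followed by infinitely many independent uniform tests avoiding $j$. For a point $x$, let $\tau\le\infty$ be the position of the first test that rejects $j$. Each point starts at the root of its cell. From $v$ it moves to $(v,\tau)$ if this is a node, and otherwise it stops and receives the label $j$. The children of $v$ correspond to an initial segment of the positive integers, so the points that stop at $v$ form a convex set.

Fix $x\in A_i$. Let $j_1,j_2,\dots$ be a random ordering of $[k]\setminus\{i\}$. Give each $j_a$ tests as above, using the cell of $x$, and let $\tau_a$ be the position of its first rejection. A given node has label $i$ with probability $1/k$. In that case its ancestors have uniformly random distinct labels other than $i$, and $x$ stops at the node if it reaches it. Summing over nodes,
\begin{equation}\label{eq:depth}
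\PP(x\in M_i)=\frac1k\,\EE\,\#\{s\ge0:(\tau_1,\dots,\tau_s)\text{ is a node}\}.
\end{equation}

If $\ln\tau_a>\lambda+1+s$ with $s\ge0$, then $j_a$ survives both the list and $\lfloor e^s\rfloor$ random tests. It survives the list with probability at most $\eps$, because the excluded label $i$ always survives. Lemma \ref{lem:random} with $\eta=e^{-s/2}$ now gives
\[
\PP(\ln\tau_a>\lambda+1+s)\le r/k+\min\{\eps,3e^{-s/(2r)}\}.
\]
Integrating over $0\le s\le L$ and using $rL\le L^2\le k$, we get $\EE\min\{\ln(4\tau_a^2),L\}\le Cg$.

Let $D=\lfloor L/(16Cg)\rfloor$. By Markov's inequality, the first $D$ of these truncated variables have sum at most $L/8$ with probability at least $1/2$. In that case none is truncated, and $(\tau_1,\dots,\tau_D)$ is a node because $L/8\le\ln(\sqrt k/2)$. By \eqref{eq:depth}, the expected score is at least $(D+1)/2$.
\end{proof}

\begin{theorem}\label{thm:linear}
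$S(k,r)\ge c(1+t)$. Along any sequence of pairs $(k,r)$, we have $S(k,r)\to\infty$ if and only if $t\to\infty$, and $S(k,r)\to1$ if and only if $t\to0$.
\end{theorem}

\begin{proof}
For $t\ge1$, apply Lemma \ref{lem:tree} with one cell, an empty list and $\lambda=\eps=1$. For $t<1$ use $S(k,r)\ge1$. Theorem \ref{thm:order} gives $S(k,r)\le e^{5t}$. It remains to see that $S(k,r)$ stays away from $1$ when $t$ stays away from $0$. This follows from Lemma \ref{lem:list} for bounded $r$, and from Theorem \ref{thm:star} for large $r$.
\end{proof}

\section{Learning good tests}\label{sec:learn}

To match Theorem \ref{thm:hidden}, we need a short list of tests that rejects most labels, and we must find it while examining few labels. In this section $r$ is large, $o(1)$ refers to $r\to\infty$, and
\[
\ell=\ln r,\qquad n=2\lceil r\ell^7\rceil,\qquad p=\ell^{-5}.
\]
The point $x$ is fixed, and all estimates are uniform in $x$. We first show that a label which is often rejected within a set is still often rejected within a small sample, once a few elements are added to the sample.

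\begin{lemma}\label{lem:sample}
Suppose $n/2\le|Z|\le n$, $j\notin Z$ and $q_j(Z)\ge r^{-2}$. Let $F\subset Z$ be $p$-random. With probability $1-o(1)$ there is $K\subset Z$ with $|K|\le\ell^2$ and $q_j(F\cup K)\ge r^{-3}$.
\end{lemma}

\begin{proof}
Let $\alpha=4r/n$, so that $\alpha/p=O(\ell^{-2})$. An $\alpha$-random subset of $Z$ has at least $r-1$ elements with probability at least $1/2$. So the mean $\bar q$ of $q_j$ over such subsets is at least $r^{-2}/2$. Let $X\subset Z$ have density $q_j(X)/\bar q$ with respect to the $\alpha$-random law. Its relative entropy with respect to that law is at most $\ln(1/\bar q)\le3\ell$.

Let $X'\subset Z$ be independent and $\rho$-random, where $(1-\rho)(1-\alpha)=1-p$. If $X$ were $\alpha$-random, then $X\cup X'$ would be $p$-random, and given this union $X$ would be an exchangeable subset of it. Hence the actual law of $X\cup X'$ has density at most $q_j/\bar q$ with respect to the $p$-random law. It follows that
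\begin{equation}\label{eq:plant}
\PP\left(q_j(X\cup X')<r^{-3}\right)\le2/r.
\end{equation}

Reveal $X$ one element of $Z$ at a time, and let $\pi_z$ be the conditional probability that $z\in X$ given the past. Write $\kl$ for the relative entropy of two Bernoulli laws. By the chain rule, $\sum_z\EE\kl(\pi_z,\alpha)\le3\ell$. Call $z$ \emph{heavy} if $\pi_z>8\alpha$, and let $K$ be the set of heavy elements of $X$. Put $\pi'_z=0$ for heavy $z$, and $\pi'_z=\pi_z$ otherwise. The standard inequalities
\[
\kl(\pi,\alpha)\ge\pi\ln\frac\pi\alpha-\pi+\alpha\ge\frac{(\pi-\alpha)^2}{2\max\{\pi,\alpha\}}
\]
show that $\pi_z\le\kl(\pi_z,\alpha)$ for heavy $z$, and that $(\pi'_z-\alpha)^2\le16\alpha\kl(\pi_z,\alpha)$ for all $z$. In particular $\EE|K|\le3\ell$.

Let $F^*=(X\setminus K)\cup X'$. Given the past of $X$ and $X'$, the element $z$ lies in $F^*$ with probability $p+(1-\rho)(\pi'_z-\alpha)$. We apply the chain rule, convexity, and $\kl(a,p)\le(a-p)^2/(p(1-p))$. They show that the relative entropy of $F^*$ with respect to the $p$-random law is at most
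\[
\sum_z\frac{\EE(\pi'_z-\alpha)^2}{p(1-p)}\le\frac{48\alpha\ell}{p(1-p)}=o(1).
\]
Since $F^*\cup K=X\cup X'$, Markov's inequality and \eqref{eq:plant} show that $F^*$ has the desired property with probability $1-o(1)$. By Pinsker's inequality, so does $F$.
\end{proof}

Given a set $P$ of $n$ labels, we build a list of tests as follows.
\begin{enumerate}
\item Put $Z_0=P$. For $s=1,\dots,n/2$, choose a uniform $r$-subset of $Z_{s-1}$. Let $a_s$ be its smallest member that is rejected by the others, and put $Z_s=Z_{s-1}\setminus\{a_s\}$.
\item Choose an independent $p$-random set $F\subset P$. Order it by time of removal, with the labels that were never removed last.
\item For every final segment $F'$ of $F$ and every $K\subset P$ with $|K|\le\ell^2$ and $|F'\cup K|\ge r-1$, list $r^3$ independent uniform tests in $F'\cup K$.
\end{enumerate}
The list has length $e^{O(\ell^3)}$. Only the first step looks at $x$. Once $P$ and all random choices are fixed, it cuts space into at most $r^{n/2}$ convex cells.

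The removal order of $P$ could carry much information about the particular labels in $P$. The list uses only the order of the small set $F$, which allows a sample compression argument in the style of Littlestone and Warmuth \cite{LW}.

\begin{lemma}\label{lem:weak}
Let $I\subset[k]$ with $|I|\ge2n$, and let $P$ be a uniform $n$-subset of $I$. The expected fraction of $I$ rejected by the list is at least $1/128$.
\end{lemma}

\begin{proof}
Let $\gamma=\ell^{-3}$, and let $G\subset P$ be an independent $\gamma$-random set. Put $H=G\setminus F$ and $V=P\setminus H$. An ordering of $F$ \emph{covers} $j\in I\setminus V$ if $q_j(F'\cup K)\ge r^{-3}$ for some final segment $F'$ and some $K\subset V$ with $|K|\le\ell^2$. Let $X$ be the number of elements of $H$ covered by the actual ordering.

Given the past, a label $a$ is removed at step $s$ with probability at most $rq_a(Z_{s-1})/|Z_{s-1}|$. So $q_{a_s}(Z_s)\ge r^{-2}$ with probability at least $1-1/r$. Lemma \ref{lem:sample} then supplies, with probability $1-o(1)$, a set $K\subset Z_s$ for the label $a_s$ and the final segment $F\cap Z_s$. Given all this, the probability that $a_s\in H$ and $K\cap G=\emptyset$ is at least $\gamma(1-p)(1-\gamma\ell^2)$. Hence $\EE X\ge(1/2-o(1))\gamma n$. Since $X\le|G|$ and $\EE\big||G|-\gamma n\big|=o(\gamma n)$, we obtain
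\begin{equation}\label{eq:cover}
\PP(X>\gamma n/4)\ge1/3-o(1).
\end{equation}

Now condition on the sets $F$ and $V$. With probability $1-o(1)$ we have $|F|\le2pn$ and $|H|\le3\gamma n/2$, and we assume so. The set $H$ is a uniform subset of $I\setminus V$ of size $n-|V|$. Fix an ordering of $F$ that covers at most $1/8$ of $I\setminus V$. By Hoeffding's inequality for sampling without replacement, it covers more than $\gamma n/4$ elements of $H$ with probability at most $e^{-\gamma n/192}$. There are at most $n^{2pn}=e^{o(\gamma n)}$ orderings.

A union bound and \eqref{eq:cover} show that the actual ordering covers more than $1/8$ of $I\setminus V$ with probability at least $1/4$. Finally, $|I\setminus V|\ge|I|/2$, and each covered label is rejected by the list with probability at least $1-1/e>1/2$.
\end{proof}

We now repeat the procedure on the labels that are still not rejected, as in boosting by filtering \cite{Sch}.

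\begin{theorem}\label{thm:quadratic}
For all $k\ge r\ge2$ we have $S(k,r)\ge c\min\{t^2,L\}/\ln^{12}(2r)$.
\end{theorem}

\begin{proof}
Let $C_1$ be a large constant. By Theorem \ref{thm:linear}, we may assume that $r$ is large and $t\ge2C_1\ell^{11}$. In particular $k\ge e^r$. Put
\[
\eps=\max\{1/r,\ C_1\ell^{11}/t\}\le1/2.
\]

Start with an empty list and perform $m=\lceil256\ell\rceil$ rounds. In each round, draw a uniform sequence of $N=\lceil4n/\eps\rceil$ distinct labels. For each of them, find the first test on the current list that rejects it, if there is one. If at least $n$ labels are not rejected, apply the procedure above to the first $n$ of them and append its tests to the list.

The final list has length $e^{O(\ell^3)}$. Fix the random choices in advance for every possible history. The points with a given history then form a convex cell, and they all produce the same list. The logarithm of the number of cells is at most
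\[
m\left(N\cdot O(\ell^3)+n\ell\right)=O(r\ell^{11}/\eps),
\]
which is at most $L/2$ if $C_1$ is large enough.

Fix $x$. Let $I$ be the set of labels not rejected at the start of a round, and let $\beta=|I|/k$. If $\beta\ge\eps$, then $|I|\ge2n$. In that case, by Chebyshev's inequality, at least $n$ of the drawn labels lie in $I$ with probability at least $1/2$. Given this event, the first $n$ of them form a uniform subset of $I$. By Lemma \ref{lem:weak}, the value $\beta'$ after the round satisfies
\[
\EE\beta'\le(1-1/256)\beta+\eps/256.
\]
This also holds if $\beta<\eps$, since $\beta'\le\beta$. After $m$ rounds, the expected fraction of labels not rejected is therefore at most $\eps+1/r\le2\eps$.

Lemma \ref{lem:tree} now gives a convex subdivision with score at least
\[
\frac{cL}{\ell^3+\eps r\ell}\ge c'\min\left\{\frac L{\ell^3},\frac{t^2}{\ell^{12}}\right\}.\qedhere
\]
\end{proof}

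\end{document}
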